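# Prescribing the Limit of Misspecified Kernel Methods for Cubic PDEs with White Noise Forcing Beyond a Sobolev Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel method of Baptista, Calvello, Darcy, Owhadi, Stuart and Yang for $Lu+u^3=\xi$, where $L$ is a constant-coefficient second-order operator and $\xi$ is white noise on a $d$-dimensional product of intervals and circles. The method minimizes the squared $H^{-s}$ norm of the residual, $s>d/2$, plus a vanishing kernel penalty. For $L=1-\Delta$, we show that it recovers the solution for every admissible kernel if and only if $s\le 2-d/6$. For larger $s$ and any $L$, every odd measurable function of the noise is the almost sure limit of the global minimizers for some smooth deterministic kernel, although the loss tends to zero. In the same range, a Baire generic kernel makes every element of $H^{-s}$ a cluster point. On the torus, for $s>\max\{2,d/2\}$, we give an explicit stationary kernel whose minimizers tend to zero as distributions. Odd limits can also be prescribed in the solution concept that the same authors propose for singular SPDEs. For the dynamical $\Phi^4_3$ model, that concept returns the renormalized solution, the solution of the linear equation, or zero, according to the choice of one kernel.

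## 1. Introduction

### 1.1. Setting and Literature Review

This paper concerns kernel approximations of the equation

$$
\mathcal P(u):=Lu+u^3=\xi\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

Here $\Omega=(0,\pi)^{d_1}\times\mathbb T^{d_2}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $d=d_1+d_2\ge1$. The forcing $\xi$ is white noise on $\Omega$. The operator $L=A_2:D^2+A_1\cdot D+A_0$ has real constant coefficients, with $A_2$ symmetric and nonzero. For example, $L=1-\Delta$ gives a well-posed elliptic problem when $d\le2$. The choice $L=\partial_t-\Delta_x$ on $(0,\pi)\times\mathbb T^3$ gives the dynamical $\Phi^4_3$ model, which is usually interpreted through renormalization [9, 14].

Kernel solvers for nonlinear PDEs were introduced and analyzed in [6, 2] for solutions in the reproducing kernel Hilbert space (RKHS). Baptista et al. [1] treat rough forcing by measuring the residual in a negative Sobolev norm. If the PDE is stable in that norm, their minimizers converge to the solution for every kernel with a dense, compactly embedded RKHS [1, Theorem 2.3]. Related consistency results hold for linear equations with universal kernels [3], and for oversmoothing Tikhonov regularization under two-sided estimates on the operator [12].

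In [1, Section 5], an extension of the method is proposed as a solution concept for singular SPDEs such as $\Phi^4_3$. The authors ask whether their convergence theorem has a counterpart there.

Several failures of residual minimization are known. They include spurious critical points, positive infima and inadmissible exact solutions [8], as well as nonuniqueness caused by finitely many measurements [13]. The failure studied here concerns global minimizers of the exact loss. It occurs with loss tending to zero, even for equations with a unique solution.

Our constructions use mechanisms familiar from nonlinear PDEs. High-frequency perturbations can produce prescribed low-frequency terms, as in Christ's work on the cubic Schrödinger equation [7] and in support theorems for singular SPDEs [11]. Concentrated perturbations play this role in convex integration [5]. Oscillations can also create a large effective mass, which explains why the unrenormalized two-dimensional stochastic Allen–Cahn equation has a trivial limit [10]. In those works the approximating sequence is chosen directly. Here we may choose only a Hilbert norm, before the noise is drawn, and we must control all minimizers of the resulting nonconvex problem.

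### 1.2. Contributions and Outline

We fix $s>d/2$ throughout. This is exactly the range in which $\xi\in H^{-s}$ almost surely. We write

$$s_*:=2-d/6 .$$

**Continuum problem.** Given a kernel $K$ with RKHS $\mathcal H_K$ and $\gamma>0$, the method of [1] selects a minimizer $u^\gamma\in\mathcal H_K$ of

$$
J(u;\gamma)=\|\mathcal P(u)-\xi\|_{H^{-s}}^2+\gamma\|u\|_{\mathcal H_K}^2. \tag{1.2}
$$

Fix an integer $m>2+d/2$. We call $K$ *admissible* if $\mathcal H_K$ is dense and compactly embedded in the space $H^m$ of Subsection 1.3. Such kernels enforce the boundary condition and satisfy [1, Assumption H] for $1/2<t\le2$. Minimizers exist because $\mathcal H_K$ embeds compactly in $C^2(\overline\Omega)$.

**Generalized problem.** The solution concept of [1, Section 5] replaces $(u,Du,D^2u)$ in the residual by auxiliary functions $(v_0,v_1,v_2)$, each with its own kernel. We recall it in (5.1).

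**Contributions.** We prove the following results.

- **(T1)** If $L=1-\Delta$ and $s\le s_*$, every admissible kernel recovers the solution (Theorem 2.2).
- **(T2)** If $s>s_*$, every odd Borel map $S:H^{-s}\to H^{-s}$ is realized by a smooth admissible kernel: $u^\gamma\to S(\xi)$ almost surely as $\gamma\to0$ (Theorem 2.3). Oddness is necessary.
- **(T3)** If $s>s_*$, then for a generic admissible kernel the minimizers almost surely accumulate at every point of $H^{-s}$ (Theorem 3.5).
- **(T4)** If $\Omega=\mathbb T^d$ and $s>2$, adding a suitable lacunary cosine series to a sufficiently smooth Matérn kernel makes the minimizers tend to zero as distributions (Theorem 4.1).
- **(T5)** If $s>s_*$, the conclusion of (T2) holds for the generalized problem, in the sense of distributions. Only the kernel of $v_0$ is chosen, and the other spaces need only satisfy mild embedding conditions (Theorem 5.1).

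In particular, [1, Theorem 2.3] has no counterpart with a kernel-independent limit for $\Phi^4_3$. We make no claim about unmodified Matérn kernels beyond the threshold, or about the KPZ equation.

**Outline.** Section 2 proves (T1) and states (T2). Section 3 constructs the kernels for (T2) and proves (T3). Sections 4 and 5 address (T4) and (T5). Two auxiliary proofs are in Appendix A.

### 1.3. Notation

Let $(\varphi_n)_{n\ge1}$ be the real trigonometric eigenbasis of the Dirichlet Laplacian on $\Omega$, and let $\mathcal T$ be its linear span. Elements of $\mathcal T$ are real analytic. For $r\in\mathbb R$, the space $H^r$ is the completion of $\mathcal T$ in the norm $\|(1-\Delta)^{r/2}\cdot\|_{L^2}$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ duality.

Odd reflection identifies $H^r$ with a subspace of a periodic Sobolev space, so the usual embeddings hold. In particular, $L^1\subset H^{-s}$, and $x\mapsto\delta_x$ is continuous into $H^{-s}$. Both $C_c^\infty(\Omega)$ and the span of the interior Dirac masses are dense in $H^{-s}$.

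The standard basis of $\mathbb R^R$ is $e_1,\dots,e_R$. Statements about $u^\gamma$ apply to every choice of minimizers. Positive constants $c,C$ may change between lines.

## 2. The Continuum Problem

### 2.1. Convergence up to the Threshold

The range $d/2<s\le s_*$ is nonempty exactly when $d\le2$. In this range the elliptic equation has the continuity and stability properties required in [1].

**Lemma 2.1 (Stability).** *Let $L=1-\Delta$, $d/2<s\le s_*$ and $t=2-s$. Then $\mathcal P:H^t\to H^{-s}$ is a continuous bijection. With $\varrho=\|\mathcal P(u_1)-\mathcal P(u_2)\|_{H^{-s}}$,*

$$\|u_1-u_2\|_{H^t}\le C\varrho\,(1+\|u_2\|_{H^t}+\varrho)^2 .$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.2 (Convergence).** *In the setting of Lemma 2.1, for every admissible kernel and every $\xi\in H^{-s}$, we have $u^\gamma\to u^*:=\mathcal P^{-1}(\xi)$ in $H^{2-s}$ as $\gamma\to0$.*

*Proof.* We argue as in [1]. For each $w\in\mathcal H_K$,

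$$\limsup_{\gamma\to0}J(u^\gamma;\gamma)\le\|\mathcal P(w)-\xi\|_{H^{-s}}^2 .$$

Letting $w\to u^*$ in $H^{2-s}$ shows that $\mathcal P(u^\gamma)\to\xi$. Now apply Lemma 2.1 with $u_2=u^*$. ∎

### 2.2. Arbitrary Odd Limits Beyond the Threshold

Our main result holds for every $d$ and every $L$ as in (1.1).

**Theorem 2.3 (Prescribed Limits).** *Let $s>\max\{d/2,s_*\}$. Let $S:H^{-s}\to H^{-s}$ be a Borel map with $S(-f)=-S(f)$. There is a deterministic admissible kernel $K\in C^\infty(\overline\Omega\times\overline\Omega)$ such that, almost surely,*

$$J(u^\gamma;\gamma)\to0\quad\text{and}\quad \|u^\gamma-S(\xi)\|_{H^{-s}}\to0\qquad\text{as }\gamma\to0 .$$

The proof is given in Section 3. No subsequence of $\gamma$ is extracted.

**Remark 2.4 (Sharpness).** The minimizers for $-\xi$ are the negatives of those for $\xi$, and white noise is symmetric. Any almost sure limit is therefore odd outside a null set, so Theorem 2.3 describes all possible Borel limits.

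For $L=1-\Delta$, the two theorems locate the transition at $s=11/6$ when $d=1$ and at $s=5/3$ when $d=2$. The endpoint belongs to the convergent side. When $d\ge3$, Theorem 2.3 covers every $s$ for which the loss is finite.

## 3. The Construction of the Kernel

In this section $s>\max\{d/2,s_*\}$. We build the RKHS from finite blocks, each acting as a lookup table. Its $i$-th function $\psi_i$ satisfies $\mathcal P(\psi_i)\approx\eta_i$ and $\psi_i\approx S(\eta_i)$, where the $\eta_i$ form a fine net of likely values of the noise. The main task is to prevent minimizers from mixing entries, rescaling them, or adding functions from earlier blocks.

Fix $r\ge s$, $\mu\in(0,1]$ and $x_0\in\Omega$. Theorem 2.3 needs only $r=s$ and $\mu=1$; the other values are used in Section 5. Let $B_\rho$ be the closed ball of radius $\rho\ge0$ about $x_0$. Radii are always small enough that $B_{2\rho}$ is a Euclidean ball in $\Omega$. Define the Hilbertian seminorms

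$$
|f|_\rho=\mu\sup\{\langle f,\theta\rangle:\ \theta\in C_c^\infty(\Omega\setminus B_\rho),\ \|\theta\|_{H^r}\le1\}.
$$

Thus $|f|_\rho=0$ exactly when $f$ vanishes on $\Omega\setminus B_\rho$. As $\rho\downarrow0$,

$$|f|_\rho\uparrow|f|_0\le\|f\|_{H^{-r}}\le\|f\|_{H^{-s}} .$$

By Dini's theorem, this convergence is uniform on compact subsets of $H^{-s}$.

### 3.1. Realizing Cubic Forms

The condition $s>s_*$ enters only through the next lemma.

**Lemma 3.1 (Cubic Forms).** *Let $W\subset\mathcal T$ be a finite-dimensional subspace and let $\ell_1,\dots,\ell_R\in C_c^\infty(\Omega)$. Let $Q:\mathbb R^R\to H^{-s}$ be a homogeneous cubic polynomial. One can choose $\psi_1,\dots,\psi_R\in\mathcal T$ so that the norms $\|\psi_i-\ell_i\|_{L^2}$, and the $H^{-s}$ norms of all coefficients of the polynomial*

$$
\mathbb R^R\times W\ni(a,b)\mapsto\mathcal P\Big(b+\sum_ia_i\psi_i\Big)-\mathcal P\Big(b+\sum_ia_i\ell_i\Big)-Q(a),
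$$

*are simultaneously as small as desired.*

*Proof.* See Appendix A.2. ∎

### 3.2. A Lookup Table

**Proposition 3.2 (Lookup Table).** *Let $W\subset\mathcal T$ be a finite-dimensional subspace, let $\rho,\delta,\Theta>0$, and let $\eta_i,\sigma_i\in H^{-s}$ for $1\le i\le R$. There are $\psi_i\in\mathcal T$ with $\|\mathcal P(\psi_i)-\eta_i\|_{H^{-s}}\le\delta$ and the following property. If $u=b+\sum_ia_i\psi_i$ with $b\in W$, and $|\mathcal P(u)|_0\le\Theta$, then one of two alternatives holds:*

- *(off) $\ \|u-b\|_{H^{-r}}\le\delta$ and $|\mathcal P(u)-\mathcal P(b)|_\rho\le\delta$;*
- *(on) for some $i$ and one common sign, $|a\mp e_i|\le\delta$, $\ \|u\mp\sigma_i\|_{H^{-r}}\le\delta$ and $|\mathcal P(u)\mp\eta_i|_\rho\le\delta$.*

*Proof.* It suffices to obtain these bounds with $3\delta$ in place of $\delta$. After perturbing the data by at most $\delta$, we may assume that $\sigma_i\in C_c^\infty(\Omega)$. We may also assume that $\eta_i$ is a smooth function plus a nonzero multiple of $\delta_{y_i}$, where the points $y_i\in\Omega\setminus B_\rho$ are distinct. Fix a norm $\|\cdot\|$ on $W$.

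*Step 1: An a priori bound.* Set

$$
G(a,b)=\mathcal P\Big(b+\sum_ia_i\sigma_i\Big)+\sum_ia_i^3\big(\eta_i-\mathcal P(\sigma_i)\big).
$$

Suppose that the homogeneous cubic part of $G$, evaluated at $(a,b)$, vanishes on $\Omega\setminus B_\rho$. The Dirac masses force $a=0$. Then $b^3$ vanishes on an open set, so $b=0$ by analyticity. By homogeneity,

$$|G(a,b)|_\rho\ge c(|a|+\|b\|)^3-C .$$

Hence there is a closed ball $\mathcal D\subset\mathbb R^R\times W$ with the following property. Every polynomial $\widetilde F$ of degree at most three, whose coefficients are close enough to those of $G$ in $|\cdot|_\rho$, satisfies $|\widetilde F|_\rho>\Theta$ outside $\mathcal D$.

Let $O$ be the set of $(a,b)$ for which (off) or (on) holds with strict inequalities, after replacing $u$ by $b+\sum_ia_i\sigma_i$ and $\mathcal P(u)$ by $G(a,b)$. The set $O$ is open. Since $G(0,b)=\mathcal P(b)$ and $G(\pm e_i,0)=\pm\eta_i$, it contains

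$$Z=(\{0\}\times W)\cup\{(\pm e_i,0):1\le i\le R\}.$$

*Step 2: A single active entry.* Choose a nonzero $\chi\ge0$ in $C_c^\infty(\operatorname{int}B_\rho\setminus\{x_0\})$, and a vector $\omega$ with $\omega\cdot A_2\omega\ne0$. For large $M$, put

$$\kappa=r-\tfrac12>0,\qquad g=M^\kappa\chi\cos(M\omega\cdot x),\qquad \ell_i=\sigma_i+g .$$

The Fourier transform of $g$ decays rapidly away from $\pm M\omega$. Thus, for each fixed smooth $f$,

$$
\|fg\|_{H^{-r}}\le C_fM^{-1/2},\qquad \|g\|_{H^r}\le CM^{\kappa+r},\qquad |\langle Lg,g\rangle|\ge cM^{2\kappa+2}. \tag{3.1}
$$

The last two bounds give $|Lg|_0\ge cM^{3/2}$.

Define $F_0$ as $G$, with $\ell_i$ in place of $\sigma_i$. Expanding the cubes gives

$$
F_0(\alpha e_i,b)-G(\alpha e_i,b)=3\alpha^2bg^2+(\alpha-\alpha^3)Lg+(3\alpha b^2+6\alpha^2b\sigma_i)g .
$$

Suppose that $(\alpha e_i,b)\in\mathcal D$ and $|F_0(\alpha e_i,b)|_0\le\Theta+1$. By (3.1),

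$$
|3\alpha^2bg^2+(\alpha-\alpha^3)Lg|_0\le C, \tag{3.2}
$$

with $C$ independent of $M,\alpha,b$.

If $b\ne0$, test (3.2) against $\theta=\chi b/\|b\|$. These test functions are bounded in a fixed finite-dimensional space, so $\langle Lg,\theta\rangle\to0$ uniformly as $M\to\infty$. Analyticity gives $\int\chi^3b^2\ge c\|b\|^2$ on $W$. Hence $\langle bg^2,\theta\rangle\ge cM^{2\kappa}\|b\|$ for large $M$, and therefore

$$\alpha^2\|b\|\le CM^{-2\kappa}.$$

This bound is trivial if $b=0$. It shows that $\alpha^2bg^2$ is bounded in $L^\infty$, so (3.2) also gives

$$|\alpha-\alpha^3|\le CM^{-3/2}.$$

The common zeros of $\alpha^2\|b\|$ and $\alpha-\alpha^3$ lie in $Z$. By compactness of $\mathcal D$, all the points $(\alpha e_i,b)$ under consideration belong to $O$ once $M$ is large. Fix such an $M$, large enough also that $\|\sum_ia_ig\|_{H^{-r}}\le\delta/2$ on $\mathcal D$.

*Step 3: Excluding mixtures.* The seminorm $|\cdot|_0$ is a norm on the infinite-dimensional space $C_c^\infty(\operatorname{int}B_\rho\setminus\{x_0\})$. In this space choose orthonormal functions $f_{ij}$, $i\ne j$, that are orthogonal to the finitely many coefficients of $F_0$. Set

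$$F_\Lambda=F_0+\Lambda\sum_{i\ne j}a_i^2a_jf_{ij},\qquad\text{so that}\qquad |F_\Lambda|_0^2=|F_0|_0^2+\Lambda^2\sum_{i\ne j}a_i^4a_j^2 .$$

The compact sets $\mathcal D\cap\{|F_\Lambda|_0\le\Theta+1\}$ decrease as $\Lambda\to\infty$. At any point of their intersection, at most one $a_i$ is nonzero. By Step 2 the intersection lies in $O$. Hence one of these sets lies in $O$, and we fix the corresponding $\Lambda$.

*Step 4: Realization.* Apply Lemma 3.1 with

$$Q(a)=\sum_ia_i^3\big(\eta_i-\mathcal P(\ell_i)\big)+\Lambda\sum_{i\ne j}a_i^2a_jf_{ij}.$$

We obtain $\psi_i\in\mathcal T$ arbitrarily close to $\ell_i$ in $L^2$, such that $\widetilde F(a,b):=\mathcal P(b+\sum_ia_i\psi_i)$ has coefficients arbitrarily close to those of $F_\Lambda$. Since $F_\Lambda(e_i,0)=\eta_i$, the bound on $\mathcal P(\psi_i)-\eta_i$ follows.

The difference $F_\Lambda-G$ is supported in $B_\rho$. So if $|\widetilde F(a,b)|_0\le\Theta$, Step 1 gives $(a,b)\in\mathcal D$. For a sufficiently accurate approximation we then have $|F_\Lambda(a,b)|_0\le\Theta+1$, and Step 3 gives $(a,b)\in O$. Finally, we can arrange that on $\mathcal D$

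$$|\widetilde F-G|_\rho\le\delta,\qquad \Big\|\sum_ia_i(\psi_i-\sigma_i)\Big\|_{H^{-r}}\le\delta .$$

The definition of $O$ now yields (off) or (on). ∎

We next adapt the table to white noise. Choose an orthonormal basis $(\theta_j)$ of $L^2$ contained in $C_c^\infty(\Omega\setminus\{x_0\})$, and let

$$
\mathcal N=\Big\{f\in H^{-s}:\ f=\sum_j\langle f,\theta_j\rangle\theta_j\text{ in }H^{-s},\quad \sum_j\langle f,\theta_j\rangle^2=\infty\Big\}.
$$

This is a symmetric Borel set. It contains $\xi$ almost surely, because the $\langle\xi,\theta_j\rangle$ are independent standard Gaussians and the embedding $L^2\subset H^{-s}$ is Hilbert–Schmidt. By its definition,

$$
|\xi-\eta|_0>0\quad\text{and}\quad|\xi-f|_0>0\qquad\text{for distinct }\xi,\eta\in\mathcal N\text{ and all }f\in L^2 . \tag{3.3}
$$

**Proposition 3.3 (One Block).** *Let $W\subset\mathcal T$ be a finite-dimensional subspace and let $\tau>0$. Let $\mathcal C=-\mathcal C\subset\mathcal N$ be compact and nonempty, and let $S:\mathcal C\to H^{-s}$ be odd and continuous. Put $\Theta=2+2\max_{\xi\in\mathcal C}\|\xi\|_{H^{-s}}$. For every sufficiently small $\varepsilon>0$ there are $\psi_1,\dots,\psi_R\in\mathcal T$ such that:*

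*(i) $|\mathcal P(b)|_0\le2|\mathcal P(b)|_\varepsilon$ for all $b\in W$;*

*(ii) for each $\xi\in\mathcal C$, some $i$ satisfies $\|\mathcal P(\psi_i)-\xi\|_{H^{-s}}\le\varepsilon$.*

*Moreover, if $u=b+\sum_ia_i\psi_i$ with $b\in W$ and $|\mathcal P(u)|_0\le\Theta$, then:*

*(iii) either $|a|^2\ge1-\varepsilon^2$, or both $\|u-b\|_{H^{-r}}\le\varepsilon$ and $|\mathcal P(u)-\mathcal P(b)|_\varepsilon\le\varepsilon$;*

*(iv) if $\xi\in\mathcal C$ and $|\mathcal P(u)-\xi|_\varepsilon\le5\varepsilon$, then $\|u-S(\xi)\|_{H^{-r}}\le2\tau$.*

*Proof.* The space $Y=\operatorname{span}\mathcal P(W)$ is finite-dimensional and consists of smooth functions, so $|\cdot|_0$ is a norm on it. By Dini's theorem, $|\cdot|_0\le2|\cdot|_\varepsilon$ on $Y$ for small $\varepsilon$. This proves (i).

By (3.3), $|\cdot|_0$ is positive on the compact set

$$
\{\xi-f:\xi\in\mathcal C,\ f\in Y,\ |f|_0\le\Theta\}\ \cup\ \{\xi-\eta:\xi,\eta\in\mathcal C,\ \|S(\xi)-S(\eta)\|_{H^{-s}}\ge\tau\}.
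$$

Hence $|\cdot|_\varepsilon>6\varepsilon$ on this set for small $\varepsilon$. If $f\in Y$ and $|f|_0>\Theta$, then $|\xi-f|_\varepsilon\ge1$ for all $\xi\in\mathcal C$. Thus, for small $\varepsilon$, all $b\in W$ and all $\xi,\eta\in\mathcal C$,

$$
|\mathcal P(b)-\xi|_\varepsilon>6\varepsilon,\qquad\quad |\xi-\eta|_\varepsilon\le6\varepsilon\ \Longrightarrow\ \|S(\xi)-S(\eta)\|_{H^{-s}}<\tau . \tag{3.4}
$$

Take a finite $\varepsilon/2$-net $(\eta_i)$ in $\mathcal C$. Apply Proposition 3.2 with $\sigma_i=S(\eta_i)$, $\rho=\varepsilon$ and $\delta=\varepsilon^2/2\le\tau$. This gives (ii) and (iii).

Under the hypothesis of (iv), the first part of (3.4) excludes (off). Alternative (on) gives $|\xi\mp\eta_i|_\varepsilon\le6\varepsilon$. Since $S$ is odd, it also gives $\|u-S(\pm\eta_i)\|_{H^{-r}}\le\tau$. The second part of (3.4) completes the proof. ∎

### 3.3. The Limit of Vanishing Regularization

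The following statement covers both variational problems.

**Theorem 3.4 (Selection).** *Let $S:H^{-s}\to H^{-s}$ be odd and Borel, and let $E:\mathcal T\to[0,\infty)$ be any function. There is a smooth admissible kernel $K$ with $\mathcal T\subset\mathcal H_K$ for which the following holds almost surely. The quantity*

$$
I(\gamma)=\inf_{\psi\in\mathcal T}\Big\{\|\mathcal P(\psi)-\xi\|_{H^{-s}}^2+\gamma E(\psi)+\gamma\|\psi\|_{\mathcal H_K}^2\Big\}
$$

*tends to zero as $\gamma\to0$, and every family $v^\gamma\in\mathcal H_K$ satisfying*

$$
|\mathcal P(v^\gamma)-\xi|_0^2+\gamma\|v^\gamma\|_{\mathcal H_K}^2\le I(\gamma) \tag{3.5}
$$

*converges to $S(\xi)$ in $H^{-r}$.*

*Proof.* *Step 1: The kernel.* By Lusin's theorem and oddness, there are increasing symmetric compact sets $\mathcal C_n\subset\mathcal N$, with union of full measure, on each of which $S$ is continuous. Recursively apply Proposition 3.3 to $\mathcal C_n$, $\tau=1/n$ and

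$$W_n=\operatorname{span}\big(\{\varphi_1,\dots,\varphi_{n+1}\}\cup\{\psi_{k,i}:k<n\}\big).$$

This produces $\Theta_n$, $\varepsilon_n$ and functions $\psi_{n,i}$. We take $\varepsilon_n$ decreasing, with $\varepsilon_n\le1/(4n)$. Let $\Psi_n$ be the list consisting of $\varphi_n$ and the $\psi_{n,i}$.

Set $\gamma_0=1$. Recursively choose $\lambda_n\in(0,\gamma_{n-1}]$ so that

$$
\lambda_n\max_iE(\psi_{n,i})\le\varepsilon_n^2,\qquad \lambda_n\sum_{\psi\in\Psi_n}\|\psi\|_{C^{n+1}}^2\le2^{-n}\gamma_{n-1}^4, \tag{3.6}
$$

and put $\gamma_n=\lambda_n\varepsilon_n^2$. Then $\gamma_n\downarrow0$. Define

$$K(x,y)=\sum_n\lambda_n\sum_{\psi\in\Psi_n}\psi(x)\psi(y).$$

The space $\mathcal H_K$ consists of the series $\sum_n\sum_{\psi\in\Psi_n}a_{n,\psi}\psi$ with $\sum_n\lambda_n^{-1}\sum_\psi a_{n,\psi}^2<\infty$. The squared norm is the minimum of this quantity over all representations. By (3.6), $K$ is smooth and $\mathcal H_K$ embeds continuously in every $H^k$. Since $\mathcal H_K$ contains $\mathcal T$, the kernel is admissible.

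Property (ii) and (3.6) give

$$
I(\gamma)\le2\varepsilon_n^2+\gamma/\lambda_n\qquad\text{if }\xi\in\mathcal C_n\text{ and }\gamma\le\lambda_n . \tag{3.7}
$$

*Step 2: Removing the tail.* Let $n$ be large, $\xi\in\mathcal C_n$ and $\gamma_{n+1}<\gamma\le\gamma_n$. Then $I(\gamma)\le3\varepsilon_n^2$, which proves the first assertion.

Let $v$ satisfy (3.5), so that $\|v\|_{\mathcal H_K}^2\le1/\gamma_{n+1}$. Take its minimal representation, and let $v'$ be the sum of the first $n+1$ blocks. By Cauchy–Schwarz and (3.6),

$$\|v'\|_{C^2}\le\gamma_{n+1}^{-1/2},\qquad\|v-v'\|_{C^2}\le2^{-n/2}\gamma_{n+1}^{3/2}.$$

Since $\gamma_{n+1}\le\varepsilon_{n+1}^2$, it follows for large $n$ that

$$
\|v-v'\|_{H^{-r}}+|\mathcal P(v)-\mathcal P(v')|_0\le C2^{-n/2}\gamma_{n+1}^{1/2}\le\varepsilon_{n+1}. \tag{3.8}
$$

In particular, $|\mathcal P(v')-\xi|_0\le3\varepsilon_n$ and $|\mathcal P(v')|_0\le\Theta_{n+1}$. Write

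$$v'=b+\sum_ia_i\psi_{n+1,i},\qquad b\in W_n+\operatorname{span}\{\psi_{n,i}\}_i\subset W_{n+1},$$

with the coefficients $a_i$ of the minimal representation. We treat the two alternatives of (iii) for block $n+1$.

*Step 3: The new block is on.* Suppose that $|a|^2\ge1-\varepsilon_{n+1}^2$, and put $\beta=\gamma/\lambda_{n+1}$. Since $\beta|a|^2\le I(\gamma)\le3\varepsilon_n^2$, we have $\beta\le1$. We may therefore use (3.7) at level $n+1$:

$$|\mathcal P(v)-\xi|_0^2+\beta(1-\varepsilon_{n+1}^2)\le2\varepsilon_{n+1}^2+\beta .$$

Thus $|\mathcal P(v)-\xi|_0^2\le3\varepsilon_{n+1}^2$, and (3.8) gives $|\mathcal P(v')-\xi|_0\le3\varepsilon_{n+1}$. Property (iv) for block $n+1$ yields $\|v'-S(\xi)\|_{H^{-r}}\le2/n$.

*Step 4: The new block is off.* In the other case,

$$\|v'-b\|_{H^{-r}}\le\varepsilon_{n+1},\qquad|\mathcal P(b)-\xi|_{\varepsilon_n}\le|\mathcal P(b)-\xi|_{\varepsilon_{n+1}}\le4\varepsilon_n .$$

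Property (i) for block $n+1$ gives $|\mathcal P(b)|_0\le2(\|\xi\|_{H^{-s}}+1)\le\Theta_n$. So (iv) for block $n$ applies to $b$, and $\|b-S(\xi)\|_{H^{-r}}\le2/n$.

In both cases $\|v-S(\xi)\|_{H^{-r}}\le3/n$. Since $n\to\infty$ as $\gamma\to0$, the theorem follows. ∎

*Proof of Theorem 2.3.* Take $r=s$, $\mu=1$ and $E=0$. Every minimizer of (1.2) satisfies $J(u^\gamma;\gamma)\le I(\gamma)$, and hence (3.5). ∎

### 3.4. Generic Kernels

Kernels whose RKHS embeds compactly in $H^m$ correspond to nonnegative self-adjoint compact operators $\mathsf K$ on $H^m$, through

$$\mathcal H_K=\mathsf K^{1/2}H^m,\qquad\|u\|_{\mathcal H_K}=\min\{\|y\|_{H^m}:\mathsf K^{1/2}y=u\}.$$

With the operator norm, they form a complete metric space $\mathfrak K$.

**Theorem 3.5 (Generic Divergence).** *Let $s>\max\{d/2,s_*\}$. There is a dense $G_\delta$ set of admissible kernels in $\mathfrak K$ for which, almost surely, every element of $H^{-s}$ is a cluster point of $u^\gamma$ as $\gamma\to0$.*

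*Proof.* Take $r=s$ and $\mu=1$. For $\xi\in\mathcal N$, let $\varsigma(\xi)$ be the sign of the first nonzero coefficient $\langle\xi,\varphi_j\rangle$. Choose sets $\mathcal C_n$ as above for this odd Borel function.

For $\sigma\in H^{-s}$ and $n\ge1$, let $\mathcal O_{\sigma,n}$ be the set of kernels with the following property: for some $\gamma<1/n$ and all $\xi\in\mathcal C_n$, every minimizer lies within $3/n$ of $\varsigma(\xi)\sigma$. We claim that $\mathcal O_{\sigma,n}$ has dense interior.

Operators $\mathsf K_0$ with finite-dimensional range $W\subset\mathcal T$ are dense in $\mathfrak K$. Given one, apply Proposition 3.3 to $W$, $\mathcal C_n$, $S=\varsigma\sigma$ and $\tau=1/n$, with $\varepsilon\le1/2$. For small $\lambda>0$, put

$$\mathsf K_1=\mathsf K_0+\lambda\sum_i\psi_i\otimes\psi_i,\qquad\gamma=\lambda\varepsilon^2 .$$

By (ii), the minimum of $J$ for $\mathsf K_1$ is at most $2\varepsilon^2$ when $\xi\in\mathcal C_n$.

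The map $\mathsf K\mapsto\mathsf K^{1/2}$ is norm continuous. Hence

$$\|\mathcal P(\mathsf K^{1/2}y)-\xi\|_{H^{-s}}^2+\gamma\|y\|_{H^m}^2$$

is continuous in $\mathsf K$, uniformly for bounded $y$ and $\xi$. For $\mathsf K$ near $\mathsf K_1$, the minimum is therefore at most $3\varepsilon^2$. Each minimizer then has the form $u=\mathsf K^{1/2}y$ with $\|y\|_{H^m}^2\le3/\lambda$.

The function $u_1=\mathsf K_1^{1/2}y$ belongs to $W+\operatorname{span}\{\psi_i\}$. If $\mathsf K$ is close enough to $\mathsf K_1$, then $\|u-u_1\|_{H^{-s}}\le1/n$ and $\|\mathcal P(u_1)-\xi\|_{H^{-s}}\le2\varepsilon$. By (iv), $\mathsf K\in\mathcal O_{\sigma,n}$. Letting $\lambda\to0$ proves the claim.

The sets $\{\mathsf K:\operatorname{dist}_{H^m}(\varphi_j,\operatorname{Ran}\mathsf K)<1/k\}$ are open. They are also dense, since they contain all injective operators in $\mathfrak K$. Their intersection over $j,k$ consists of admissible kernels. Intersect it with the interiors of the $\mathcal O_{\sigma,n}$, over all $n$ and a countable dense set of $\sigma$. By Baire's theorem the result is a dense $G_\delta$.

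For these kernels and $\xi\in\bigcup_n\mathcal C_n$, the set of cluster points is closed and contains the dense set of points $\varsigma(\xi)\sigma$. ∎

## 4. An Explicit Stationary Kernel

The preceding kernels need not be stationary, and their RKHS need not contain all smooth functions. We now show that imposing both properties does not restore convergence when $s>2$. In this section $\Omega=\mathbb T^d$, and integrals are normalized by volume, which affects only constants.

**Theorem 4.1 (Stationary Example).** *Let $s>\max\{2,d/2\}$ and $p>m$. Put $\beta=1+4/(s-2)$ and $\kappa=1/(2+2p\beta)$, and let $q\ge(10s+3d+3)/\kappa$. Consider*

$$
K(x,y)=\sum_{k\in\mathbb Z^d}\frac{e^{ik\cdot(x-y)}}{(1+|k|^2)^q}+\sum_{j\ge1}5^{-2pj}\cos\big(5^j(x_1-y_1)\big).
$$

*Then $H^q\subset\mathcal H_K\subset H^p$, so $K$ is admissible. Almost surely, as $\gamma\to0$,*

$$J(u^\gamma;\gamma)\to0,\qquad\|u^\gamma\|_{L^2}\to\infty,\qquad u^\gamma\to0\ \text{ in }H^{-q}.$$

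The mechanism is that a cheap oscillation of amplitude $\alpha$ creates a mass $\frac32\alpha^2$. The noise can then be fitted by a function of size $\alpha^{-2}$, at little cost.

*Proof.* The RKHS of a sum of kernels is the sum of their RKHSs. Thus $\|u\|_{\mathcal H_K}^2$ is comparable to the minimum of $\|v\|_{H^q}^2+\|z\|_{H^p}^2$ over decompositions $u=v+z$ in which $z$ has only the frequencies $(\pm5^j,0,\dots,0)$, $j\ge1$. This gives the two inclusions.

Subscripts $\le N$ and $>N$ denote Fourier projections onto $|k|\le N$ and $|k|>N$. Let

$$\mathcal B_T=\{k\in\mathbb Z^d:\ 7T<k_1<8T,\ |k_i|\le T\text{ for }i\ge2\}.$$

Chebyshev's inequality and the Borel–Cantelli lemma along powers of $5$ show that, almost surely,

$$
\|\xi_{\le N}\|_{L^2}^2\le CN^d\quad(N\ge1),\qquad\sum_{k\in\mathcal B_T}|\hat\xi_k|^2\ge cT^d\quad(T\text{ a large power of }5). \tag{4.1}
$$

Consequently $\|\xi_{>N}\|_{H^{-s}}^2\le CN^{d-2s}$ and $\|\xi_{\le N}\|_{L^\infty}\le CN^d$. Constants may now depend on $\xi$. Note that $\kappa\le1/4$, and define $N\to\infty$ by

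$$\gamma=N^{-2s-2q(1-2\kappa)}.$$

*Step 1: A competitor.* Let $\alpha=N^{\kappa q}$, and let $T$ be the least power of $5$ with $T\ge\alpha^\beta$. Put $v=\frac{2}{3\alpha^2}\xi_{\le N}$ and $u=\alpha\cos Tx_1+v$. Then

$$
\mathcal P(u)-\xi=-\xi_{>N}+\mathcal P(\alpha\cos Tx_1)+\xi_{\le N}\cos2Tx_1+3\alpha v^2\cos Tx_1+\mathcal P(v).
$$

Up to constants, the $H^{-s}$ norms of the last four terms are at most

$$\alpha^3T^{2-s},\qquad T^{-s}N^{d/2},\qquad\alpha^{-3}N^{2d},\qquad\alpha^{-2}N^{3d+2}.$$

Each of these is at most $\alpha^{-1}N^{3d+2}\le N^{-s}$. Moreover, $\alpha^2T^{2p}\le CN^q$, so

$$\|u\|_{\mathcal H_K}^2\le C\alpha^2T^{2p}+C\alpha^{-4}N^{2q+d}\le CN^{2q(1-2\kappa)+d}.$$

It follows that

$$
J(u^\gamma;\gamma)\le CN^{d-2s},\qquad\|u^\gamma\|_{\mathcal H_K}\le CN^{q(1-2\kappa)+d/2}\le CN^q . \tag{4.2}
$$

From now on $u=u^\gamma$, and $u=v+z$ is its optimal decomposition. For $T\ge1$, Cauchy–Schwarz gives

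$$
\|v_{>T}\|_{C^2}\le CT^{-q+2+d/2}N^{q(1-2\kappa)+d/2}. \tag{4.3}
$$

*Step 2: The minimizer is large.* We claim that $\|u\|_{L^2}\ge N^{5s}$ for large $N$. Suppose not, and let $T$ be the least power of $5$ with $T\ge N^{1-\kappa}$. Put $\tilde u=u-v_{>T}$. By (4.3),

$$
\|\mathcal P(u)-\mathcal P(\tilde u)\|_{L^1}\le C\|v_{>T}\|_{C^2}\big(1+\|u\|_{L^2}^2\big)\le CN^{-\kappa q+2+d+10s}\le C/N .
$$

Every frequency of $\tilde u$ satisfies $|k_1|\le T$ or $k_1\in5T\mathbb Z$. So every frequency of $\mathcal P(\tilde u)$ satisfies $|k_1|\le3T$ or $\operatorname{dist}(k_1,5T\mathbb Z)\le2T$. None of these lies in $\mathcal B_T$.

The Fourier coefficients of $\mathcal P(u)$ on $\mathcal B_T$ are therefore $O(1/N)$. By (4.1),

$$\|\mathcal P(u)-\xi\|_{H^{-s}}^2\ge cT^{d-2s}\ge cN^{(1-\kappa)(d-2s)} .$$

This contradicts (4.2) for large $N$, since $d<2s$.

*Step 3: Its low frequencies are small.* Now let $T$ be the least power of $5$ with $T\ge N^4$. Write

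$$u=w+h+v_{>T},\qquad w=u_{\le T},\qquad h=z_{>T}.$$

By (4.2) and (4.3), $\|u\|_{L^\infty}\le CN^q$ and $\|v_{>T}\|_{L^\infty}\le CN^{-3q+8+2d}$. Hence

$$\|u^3-(w+h)^3\|_{L^\infty}\le C,\qquad\|w+h\|_{L^2}\ge\tfrac12N^{5s}.$$

In the first coordinate, the frequencies of $h$ and $h^3$ are odd multiples of $5T$, and those of $h^2$ are multiples of $5T$. Therefore $\int w^3h=\int wh^3=0$ and $\int w^2h^2=\|w\|_{L^2}^2\|h\|_{L^2}^2$. It follows that

$$
\int(w+h)^3w=\int w^4+3\|w\|_{L^2}^2\|h\|_{L^2}^2\ge\|w\|_{L^2}^2\|w+h\|_{L^2}^2 .
$$

Since $\mathcal P(u)$ is bounded in $H^{-s}$, we have $|\langle\mathcal P(u),w\rangle|\le CT^s\|w\|_{L^2}$. Also $|\langle Lu,w\rangle|=|\langle Lw,w\rangle|\le CT^2\|w\|_{L^2}^2$. Combining these bounds gives

$$\tfrac14N^{10s}\|w\|_{L^2}^2\le CN^{4s}\|w\|_{L^2}+CN^8\|w\|_{L^2}^2 .$$

Thus $\|w\|_{L^2}\le CN^{-6s}$ for large $N$. Finally, $\|u-w\|_{H^{-q}}\le T^{-q}\|u\|_{L^2}\le CN^{-3q}$. ∎

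The theorem applies, for instance, to $-u''+u+u^3=\xi$ on the circle, whose unique solution is almost surely nonzero.

## 5. The Solution Concept for Singular SPDEs

For (1.1), the generalized problem of [1, Section 5] is to minimize

$$
\mathcal L(u,v)+\gamma\Big(\|u\|_{\mathcal H_K}^2+\sum_{i=0}^2\|v_i\|_{\mathcal H_{K_i}}^2\Big), \tag{5.1}
$$

where

$$
\mathcal L(u,v)=\|A_2:v_2+A_1\cdot v_1+A_0v_0+v_0^3-\xi\|_{H^{-s}}^2+\sum_{i=0}^2\|v_i-D^iu\|_{\mathcal H_{\Gamma_i}}^2 .
$$

Norms are taken to be infinite outside their spaces. We regard all spaces except $\mathcal H_{K_0}$ as given.

**Assumption G.**

- **(G1)** The RKHSs $\mathcal H_K,\mathcal H_{K_1},\mathcal H_{K_2}$ embed compactly in $C^2(\overline\Omega)$, $C(\overline\Omega)$, $C(\overline\Omega)$, respectively. They contain $\psi$, $D\psi$, $D^2\psi$, respectively, for all $\psi\in\mathcal T$.
- **(G2)** The $\mathcal H_{\Gamma_i}$ are Hilbert spaces of distributions on $\Omega$. For some integer $k\ge0$, they satisfy $|\langle f,\theta\rangle|\le C\|f\|_{\mathcal H_{\Gamma_i}}\|\theta\|_{H^k}$ for all $\theta\in C_c^\infty(\Omega)$.

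Sufficiently smooth Matérn kernels satisfy (G1), with or without homogeneous Dirichlet or initial conditions on $u$. Sobolev spaces of any real order satisfy (G2).

**Theorem 5.1 (Prescribed Limits for the Generalized Problem).** *Let $s>\max\{d/2,s_*\}$ and let Assumption G hold. For every odd Borel map $S:H^{-s}\to H^{-s}$ there is a deterministic smooth admissible kernel $K_0$ for which the following holds almost surely. Problem (5.1) has minimizers for every $\gamma>0$, its minimum tends to zero as $\gamma\to0$, and*

$$u^\gamma\to S(\xi),\qquad v_i^\gamma\to D^iS(\xi)\quad(i=0,1,2)$$

*in the sense of distributions on $\Omega$.*

*Proof.* Let $f$ be the residual in the first term of $\mathcal L$. As distributions on $\Omega$,

$$
\mathcal P(v_0)-\xi=f+A_2:(D^2u-v_2)+A_1\cdot(Du-v_1)+(L-A_0)(v_0-u).
$$

Put $r=\max\{s,k+2\}$. Testing against $\theta\in C_c^\infty(\Omega)$ and using (G2) gives

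$$|\langle\mathcal P(v_0)-\xi,\theta\rangle|\le C\mathcal L(u,v)^{1/2}\|\theta\|_{H^r}.$$

With $\mu=\min\{1,1/C\}$, we obtain $|\mathcal P(v_0)-\xi|_0^2\le\mathcal L(u,v)$.

Let $K_0$ be the kernel given by Theorem 3.4 for these $r,\mu$ and for

$$E(\psi)=\|\psi\|_{\mathcal H_K}^2+\|D\psi\|_{\mathcal H_{K_1}}^2+\|D^2\psi\|_{\mathcal H_{K_2}}^2 .$$

The functional (5.1) is coercive, and it is weakly lower semicontinuous by the assumed embeddings. Hence minimizers exist.

The competitors $u=\psi$, $v_i=D^i\psi$ with $\psi\in\mathcal T$ show that the minimum is at most $I(\gamma)$. So $v_0^\gamma$ satisfies (3.5) for the kernel $K_0$, and $v_0^\gamma\to S(\xi)$ in $H^{-r}$. Since $\mathcal L(u^\gamma,v^\gamma)\le I(\gamma)\to0$, each difference $v_i^\gamma-D^iu^\gamma$ tends to zero as a distribution. ∎

We apply this with $\Omega=(0,\pi)\times\mathbb T^3$ and $L=\partial_t-\Delta_x$, using the following result of [9, 14]. For mollified noises $\xi_\epsilon$ there are constants $C_\epsilon$ such that, for each $\mathfrak m\in\mathbb R$, the solutions of

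$$\partial_tu=\Delta_xu-u^3+(C_\epsilon+\mathfrak m)u+\xi_\epsilon,\qquad u(0)=0,$$

converge in probability, as distributions, to an adapted process $\Phi^{\mathfrak m}\in C([0,\pi];H^{-1}(\mathbb T^3))$. The approximations are odd in the noise. So $\Phi^{\mathfrak m}$ agrees almost surely with an odd Borel function of $\xi$ with values in $H^{-s}$.

**Corollary 5.2 (The $\Phi^4_3$ Model).** *Let $s>2$ and let Assumption G hold. Each of the following is the almost sure distributional limit of the minimizers $u^\gamma$ of (5.1), for some smooth admissible $K_0$:*

- *the renormalized solution $\Phi^{\mathfrak m}$, for any prescribed $\mathfrak m$;*
- *its negative $-\Phi^{\mathfrak m}$;*
- *the solution of the linear equation $\partial_tu-\Delta_xu=\xi$ with $u(0)=0$;*
- *zero.*

*Proof.* Here $d=4$, and each of these is an odd Borel function of $\xi$. Apply Theorem 5.1. ∎

The first case involves no counterterm. It is not a new construction of $\Phi^{\mathfrak m}$, because the kernel is built from that solution.

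## 6. Conclusion

For $L=1-\Delta$, the kernel-independent convergence theorem of [1] holds for (1.1) exactly up to $s=2-d/6$. Beyond that exponent, the only restriction that the equation places on a measurable limit is its sign symmetry. This includes the proposed solution concept for $\Phi^4_3$, under Assumption G.

Any convergence theory in this range must therefore restrict the kernel further. On the torus with $s>2$, it is not enough to require a stationary kernel whose RKHS lies between two Sobolev spaces. We have not determined whether stationary kernels can fail when $s_*<s\le2$.

## Appendix A. Auxiliary Proofs

### A.1. Stability up to the Threshold

*Proof of Lemma 2.1.* Since $t\ge d/6$, we have $H^t\subset L^3$. Together with $L^1\subset H^{-s}$, this shows that $\mathcal P$ is continuous. By density, it suffices to prove the estimate for $u_1,u_2\in\mathcal T$. We use the $L^1$ argument of Brezis and Strauss [4].

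Put

$$z=L^{-1}\big(\mathcal P(u_1)-\mathcal P(u_2)\big),\qquad y=u_1-u_2-z,\qquad f=(u_2+z)^3 .$$

Then $\|z\|_{L^3}\le C\varrho$, $y\in H^2$ and $Ly=u_2^3-u_1^3$. Testing $Ly$ against $\tanh(y/\epsilon)$ and letting $\epsilon\to0$ gives $\int Ly\,\operatorname{sgn}y\ge0$.

The function $u_1^3-f=-Ly+(u_2^3-f)$ has the same sign as $y$. Hence $\|u_1^3-f\|_{L^1}\le\|u_2^3-f\|_{L^1}$, and

$$\|u_1^3-u_2^3\|_{L^1}\le2\|f-u_2^3\|_{L^1}\le C\varrho\,(\|u_2\|_{H^t}+\varrho)^2 .$$

The estimate follows from $\|u_1-u_2\|_{H^t}\le\varrho+C\|u_1^3-u_2^3\|_{L^1}$.

The estimate implies injectivity. Taking $u_2=0$ shows that preimages of bounded sets are bounded. Preimages of Cauchy sequences are then Cauchy, so the range of $\mathcal P$ is closed.

For $f\in L^2$, minimizing $\frac12\|u\|_{H^1}^2+\int(\frac14u^4-fu)$ gives a weak solution $u\in H^1\subset L^6$. Then $u=L^{-1}(f-u^3)\in H^2$. The range therefore contains $L^2$, and so equals $H^{-s}$. ∎

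### A.2. Cubic Forms

*Proof of Lemma 3.1.* Cubes of linear forms span the homogeneous cubic polynomials. Interior Dirac masses span a dense subspace of $H^{-s}$ and depend continuously on their location. After an arbitrarily small change of $Q$, we may therefore assume that

$$Q(a)=\sum_{j=1}^{n}\nu_j(a)^3\delta_{x_j},$$

with linear forms $\nu_j$ and distinct points $x_j\in\Omega$.

Choose $\zeta\in C_c^\infty(\mathbb R^d)$ with $\int\zeta^3=1$, and put $z_j=h^{-d/3}\zeta((\cdot-x_j)/h)$. For small $h$ these functions have disjoint supports in $\Omega$. Let $t=\max\{2-s,0\}$, so that $t<d/6$ because $s>s_*$. As $h\to0$,

$$
z_j^3\to\delta_{x_j}\text{ in }H^{-s},\qquad\|z_j\|_{L^2}\le Ch^{d/6},\qquad\|Lz_j\|_{H^{-s}}\le C\|z_j\|_{H^t(\mathbb R^d)}\le Ch^{d/6-t}\to0 .
$$

Set $\psi_i=\ell_i+\sum_j\nu_j(e_i)z_j$. With $w=b+\sum_ia_i\ell_i$ and $z=\sum_j\nu_j(a)z_j$, we have

$$
\mathcal P\Big(b+\sum_ia_i\psi_i\Big)=\mathcal P(w)+\sum_j\nu_j(a)^3z_j^3+Lz+3w^2z+3wz^2 .
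$$

As polynomials in $(a,b)$, the last two terms have coefficients tending to zero in $L^1\subset H^{-s}$. The coefficients of $Lz$ tend to zero in $H^{-s}$, and the sum over $j$ tends to $Q(a)$.

Finally, fix a small $h$. Each $\psi_i$ lies in $C_c^\infty(\Omega)$, so its eigenfunction expansion converges in $C^2(\overline\Omega)$. Replacing $\psi_i$ by a sufficiently long partial sum gives the required elements of $\mathcal T$. ∎
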